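\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:} }{\hfill$\square$\par\medskip}
\newenvironment{hangref}{\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}}}{\end{list}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inp}{|\mathcal I|}
\allowdisplaybreaks

\title{\bf A Polynomial-Time Approximation Scheme for\\ Heterogeneous Vehicle Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} The vehicles of a platoon save different amounts of energy in different
positions, and they can share these savings by resequencing between road segments. Chen and Hall
study the problem of minimizing the maximum energy usage of any vehicle. For heterogeneous platoons
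of arbitrary size, they assume that battery limits never bind and give a heuristic whose performance
bound depends on the data and can be arbitrarily large. We give a polynomial-time approximation
scheme for this problem. The number of vehicles $n$, the number of segments $m$, the segment
lengths, the usage rates and the positional savings are all unrestricted. The scheme also handles
arbitrary battery limits, under which feasibility is strongly {\em NP}-hard to decide. It either
proves infeasibility, or finds a solution that exceeds the optimal value and each battery limit by
a factor of at most $1+\epsilon$. Its running time is $(nm)^{\poly(1/\epsilon)}$ times a polynomial
in the input length. We also show that, under the Exponential Time Hypothesis, the exponent must
grow polynomially with $1/\epsilon$, even for two segments of equal length.

\medskip

\noindent{\bf 2020 Mathematics Subject Classification:} Primary 90B06; Secondary 90C27, 68W25, 68Q25.

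\section{Introduction}\label{sec:intro}

Vehicles that travel close together in a {\em platoon} meet less air resistance than vehicles that
travel alone. The benefit is uneven, since a follower saves more than the leader. An operator can
compensate by {\em resequencing} the platoon between road segments. The task is to choose one
sequence for each segment so that no vehicle uses too much energy.

Chen and Hall (2026a) formalize this task and classify its complexity. The problem of minimizing
the maximum energy usage is strongly {\em NP}-hard, so they turn to approximation. Their
approximation scheme takes time exponential in the number of vehicles. For an arbitrary number of
vehicles, with usage rates $\delta_1\le\cdots\le\delta_n$, positional savings
$\eta_1\le\cdots\le\eta_n$ and batteries that never run out, they prove the performance ratio
\begin{equation}\label{eq:old}
\frac{\max_j\delta_j(1-\eta_j)}{\min_j\delta_j(1-\eta_j)}.
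\end{equation}
This ratio is small for similar vehicles, but no constant bounds it, and it cannot be reduced by
spending more time. We replace it by $1+\epsilon$. Our results are the following.

\begin{enumerate}[itemsep=1pt]
\item We give a polynomial-time approximation scheme (PTAS) for minimizing the maximum energy
usage, with arbitrarily many heterogeneous vehicles and arbitrarily many segments
(Theorem~\ref{thm:main}).
\item The scheme accepts an individual battery limit for each vehicle, which it exceeds by a factor
of at most $1+\epsilon$. Some such allowance is necessary unless $P=NP$.
\item We show that an efficient PTAS (EPTAS), whose exponent is independent of $\epsilon$, does not
exist unless $\mathrm{FPT}=\mathrm{W}[1]$ (Proposition~\ref{prop:hard}). This separates
heterogeneous platoons from homogeneous ones.
\item We extend the scheme to journeys over a fixed number of road classes, each with its own
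positional savings (Proposition~\ref{prop:roads}).
\end{enumerate}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:prelim} defines the problem and
provides two tools. Section~\ref{sec:mu} contains the lower bound and the approximation scheme.
Section~\ref{sec:ext} gives extensions, and Section~\ref{sec:conc} lists open questions.

\section{Related Literature}\label{sec:lit}

\subsection{Sequencing and resequencing}

Chen and Hall (2026a) survey the platooning literature and introduce the model studied here. They
solve the case of one segment in polynomial time. With two segments, they show that feasibility is
strongly {\em NP}-hard to decide, and that minimizing the maximum usage stays strongly
{\em NP}-hard without battery limits. Besides the bound (\ref{eq:old}), they obtain the ratio
$1+(\eta_n-\eta_1)/(1-\eta_1)$ for identical usage rates. They leave open the complexity of three
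segments with identical vehicles. Chen and Hall (2026b) prove that this case is strongly
{\em NP}-hard.

\subsection{Scheduling with bag constraints}

A vehicle can be viewed as a machine, and a segment as a {\em bag} of $n$ jobs that must go to
different machines. For identical machines, Haus (2015) gives a PTAS when the number of bags is
fixed. Das and Wiese (2017) give a PTAS for any number of bags, and Grage et al.\ (2019) give an
EPTAS. Chen and Hall (2026b) apply this EPTAS to job rotation, and Buchem et al.\ (2026) apply it
to fair repetitive scheduling. It likewise covers platoons with identical usage rates and no
battery limits. Different usage rates or battery limits correspond to machines with different
speeds. Without bags, such machines admit a PTAS (Hochbaum and Shmoys 1988) and an EPTAS
(Jansen 2010).

\subsection{Research gap and contributions}

The heterogeneous platoon problem has both bags and speeds, and to our knowledge no PTAS for it was
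known. The two lines of work above do not combine directly. Hochbaum and Shmoys process the
machines in order of speed and summarize the small jobs by their total volume. With bags, volume is
not enough, because every machine must take one job from every bag. The appropriate summary is a
function, which records how much volume is forced onto any given number of machines. Our main
technical contribution is a way to carry this function through a dynamic program using only
$O(\log nm)$ bits for fixed $\epsilon$, while keeping the accumulated rounding error small.

Several ingredients are borrowed. Geometric rounding and the search over a layered graph follow
Hochbaum and Shmoys (1988). Treating a few bags individually and the others anonymously follows Das
and Wiese (2017) and Grage et al.\ (2019). Our subset inequalities are similar to the feasibility
conditions of preemptive scheduling (Martel 1985, Federgruen and Groenevelt 1986). Rounding along a
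forest is due to Lenstra et al.\ (1990). Chen and Hall (2026b) also forget the labels of identical
classes and restore them by edge coloring.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem statement and notation}

There are $n$ vehicles and $m$ segments, where $nm\ge2$. Segment $s$ has length $D_s>0$. Vehicle
$j$ has usage rate $\delta_j>0$ and allowable energy usage $A_j>0$. Position $k$ saves a fraction
$\eta_k$, where $0\le\eta_1\le\cdots\le\eta_n<1$, and we write $\lambda_k=1-\eta_k$. A
{\em solution} assigns the vehicles to distinct positions on each segment. If vehicle $j$ has
position $j_s$ on segment $s$, then its {\em load} and its energy usage are
\[
\ell_j=\sum_{s=1}^m D_s\lambda_{j_s}\qquad\mbox{and}\qquad U_j=\delta_j\ell_j .
\]
The solution is {\em feasible} if $U_j\le A_j$ for all $j$. Let $Z^*$ be the minimum of
$\max_jU_j$ over the feasible solutions, with $Z^*=\infty$ if there are none.

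In the notation of Chen and Hall (2026a), this is problem $n,m\mid\,\mid MU$. Their entry
$S_{j1}C_j\ge\bar L$ in the middle field means that the initial charges are so large that every
solution is feasible. A bar over $n$ or $m$ means that this number is fixed. All data are rational
and encoded in binary, and $\inp$ is the input length. We write $x^+=\max\{x,0\}$, and
$v(S)=\sum_{j\in S}v_j$ for a vector $v$ and a set $S$ of vehicles.

\subsection{Preliminary results}

Segments of equal length form a {\em type}. Let type $a$ consist of $m_a$ segments of length $D_a$.
For each position $k$, create $m_a$ {\em items} of type $a$ and size $D_a\lambda_k$. An
{\em allocation} distributes the items so that every vehicle receives exactly $m_a$ items of each
type $a$. The load of a vehicle is the total size of its items.

\begin{lemma}\label{lem:konig}
Solutions and allocations can be converted into each other in polynomial time without changing any
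load.
\end{lemma}
\begin{proof}
A solution is an allocation. Conversely, the items of type $a$ in an allocation form an
$m_a$-regular bipartite multigraph between positions and vehicles. Such a graph splits into $m_a$
perfect matchings (K\"onig 1916), and we use one for each segment of the type.
\end{proof}

The next lemma places small items. Let $\gamma>1$ be rational. An item of size $\gamma^q$ has
{\em level} $q$. Put $\omega_0=1$ and $\omega_i=\gamma^i-\gamma^{i-1}$ for $i\ge1$, so that
$\gamma^q=\omega_0+\cdots+\omega_q$.

\begin{lemma}\label{lem:round}
Consider items of various types, with levels in $\{0,\ldots,I\}$. Each vehicle has some number of
slots for each type, and each type has as many slots as items. Vehicle $j$ accepts only items of
level at most $\tau_j$. For a set $S$ of vehicles, let $e_{aq}(S)$ be the positive part of
\[
\#\{\mbox{items of type $a$ and level at least $q$}\}
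-\#\{\mbox{slots for type $a$ on vehicles $j\notin S$ with $\tau_j\ge q$}\}.
\]
Suppose that rational numbers $r_j$ satisfy
\begin{equation}\label{eq:hall}
\sum_a\sum_{i=0}^I\omega_i\max_{q\ge i}e_{aq}(S)\le r(S)\qquad\mbox{for every $S$.}
\end{equation}
Then the items can be placed in the slots so that each vehicle $j$ has load at most
$r_j+\sum_{q\le\tau_j}\gamma^q$. The time needed is polynomial in $I$ and the size of the data.
\end{lemma}
\begin{proof}
Let $x_{aqj}\ge0$ be the amount of type $a$ and level $q$ on vehicle $j$, with $x_{aqj}=0$ for
$q>\tau_j$. Consider the linear program which requires that all items are placed, all slots are
filled, and $\ell_j=\sum_{a,q}\gamma^qx_{aqj}\le r_j$ for all $j$.

We first show that it is feasible. Given weights $\mu_j\ge0$, list the vehicles by nondecreasing
weight. Take the items by nonincreasing size, and put each on the first vehicle that accepts it and
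has an empty slot of its type, if there is one. Let $S$ be a final part of the list. Consider the
items of type $a$ and level at least $i$ that are placed in $S$ or are left unplaced. Let the last
of them have level $q\ge i$. At its turn, all slots for type $a$ outside $S$ that accept level $q$
were filled with items of level at least $q$. Hence there are at most $e_{aq}(S)$ items under
consideration. For $S=\emptyset$, (\ref{eq:hall}) now shows that every item is placed. For any final
part $S$, it shows that $\ell(S)\le r(S)$. Since $\mu$ is a nonnegative combination of the indicator
vectors of final parts, $\sum_j\mu_j\ell_j\le\sum_j\mu_jr_j$. As $\mu$ was arbitrary, no hyperplane
strictly separates the polytope of fractional load vectors from $\{\ell:\ell\le r\}$. Thus the
program is feasible.

We now make the variables of level $q$ integral, for $q=I,\ldots,0$ in turn. With the higher levels
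fixed, compute a feasible $x$ whose variables of level $q$ are lexicographically maximal. Join type
$a$ to vehicle $j$ by an edge if $x_{aqj}$ is fractional. Since the number of slots is an integer,
such a vehicle holds an amount at least $\lceil x_{aqj}\rceil-x_{aqj}>0$ of type $a$ at lower
levels. Suppose that $j$ and $j'$ are both adjacent to $a$. By exchanging some of level $q$ on $j$
for the same amount of a lower level on $j'$, we can move any sufficiently small load from $j$ to
$j'$. If the graph had a cycle, we could move the same small load from each of its vehicles to the
next, which changes no load. Both directions are possible, and one of them increases the
lexicographically first variable on the cycle. Therefore the graph is a forest.

Root each tree at a vehicle. If type $a$ has $k\ge1$ edges, their fractional parts sum to an
integer that is at most $k-1$. Round up that many edges to children of $a$, and round down its
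other edges. Restore the slot counts by moving lower levels of type $a$ from the vehicles rounded
up to the vehicles rounded down. A vehicle gains load only through its parent. It gains at most
$\gamma^q$, and only if $\tau_j\ge q$. We fix the variables of level $q$, increase $r_j$ by
$\gamma^q$ whenever $\tau_j\ge q$, and continue with a feasible program.
\end{proof}

\subsection{Overview of the results}

Table~\ref{tab:results} compares our results with those of Chen and Hall (2026a).

\begin{table}[ht]
\centering\small
\caption{Approximability of the Maximum Energy Usage.}\label{tab:results}
\medskip
\begin{tabular}{llll}
\toprule
Problem & Chen and Hall (2026a) & This paper & Reference\\
\midrule
$n,2\mid S_{j1}C_j\ge\bar L\mid MU$ & Strongly {\em NP}-hard &
 No EPTAS if $\mathrm{FPT}\ne\mathrm{W}[1]$ & Proposition~\ref{prop:hard}\\
$n,m\mid S_{j1}C_j\ge\bar L\mid MU$ & Ratio (\ref{eq:old}) & PTAS & Theorem~\ref{thm:main}\\
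$n,m\mid\,\mid MU$ & Time exponential in $n$ &
 $U_j\le(1+\epsilon)\min\{A_j,Z^*\}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Minimizing Maximum Energy Usage}\label{sec:mu}

Section~\ref{sec:two} shows what running time an approximation scheme can hope for.
Section~\ref{sec:general}, which can be read independently, gives the scheme.

\subsection{Problem with Arbitrary $n$ and $m=2$}\label{sec:two}

We reduce from the following problem.

\medskip
\noindent{\em Unary Bin Packing:} Given positive integers $x_1,\ldots,x_u$, $B$ and $d$ in unary,
can the numbers $x_1,\ldots,x_u$ be divided among $d$ bins, each with sum at most $B$?
\medskip

\noindent Jansen et al.\ (2013) prove that this problem is W[1]-hard with parameter $d$. They also
prove that, under the Exponential Time Hypothesis (ETH), it cannot be solved in time
$f(d)\inp^{o(d/\log d)}$ for any computable $f$.

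\begin{proposition}\label{prop:hard}
Consider problem $n,2\mid S_{j1}C_j\ge\bar L\mid MU$ with $D_1=D_2$, and let $f$ be computable. No
approximation scheme runs in time $f(1/\epsilon)\inp^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
Under ETH, none runs in time $f(1/\epsilon)\inp^{o(\epsilon^{-1/3}/\log(1/\epsilon))}$.
\end{proposition}
\begin{proof}
After adding numbers equal to 1 and then doubling $B$ and all the numbers, we may assume that
$x_1+\cdots+x_u=dB$ and that $B$ is even. Put $T=dB$, and divide the {\em steps} $1,\ldots,T$ into
consecutive {\em runs} of lengths $x_1,\ldots,x_u$. We build a directed multigraph on the nodes
$(t,b)$, for $0\le t\le T$ and $0\le b\le d$. Each arc has a label in $\{0,1,2\}^2$. For every step
$t$ and every $b\ge1$, there are
\begin{itemize}[itemsep=0pt]
\item $B$ {\em counter} arcs from $(t-1,b)$ to $(t,b)$, with label $(2,1)$;
\item one {\em pointer} arc into $(t,b)$, with label $(1,0)$, which leaves $(t-1,0)$ if $t$ starts a
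run and leaves $(t-1,b)$ otherwise;
\item three {\em rigid} arcs parallel to the pointer arc, with labels $(1,2)$, $(0,2)$ and $(0,0)$.
\end{itemize}
If $t$ starts a run, there are two more rigid arcs from $(t-1,0)$ to $(t,1)$, with labels $(1,2)$
and $(0,2)$.

An arc with label $(\alpha,\alpha')$ supplies an item of {\em grade} $\alpha$ to its tail and an
item of grade $\alpha'$ to its head. We then make two changes. If $t$ starts a run, one item of
node $(t-1,0)$ is lowered from grade 1 to grade 0. At each node $(T,b)$ with $b\ge1$, $B$ items are
raised from grade 1 to grade 2. Every node now has an even number of items of each grade. A
{\em proper distribution} gives the items of each node to the arc ends at that node, one to each,
so that the pair of grades on every arc is lexicographically at most its label.

\smallskip
{\em Claim 1: A proper distribution exists if and only if a packing exists.}
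For a rigid arc, the lexicographic condition says that both grades are at most those of the label.
A counter arc is limited componentwise either by its label or by $(1,2)$, and a pointer arc either
by its label or by $(0,2)$. Call the arc {\em switched} when the second limit is chosen. Once the
limits are chosen, a distribution exists if and only if, at each node and for $h=1,2$, the ends
with limit at least $h$ are at least as numerous as the items with grade at least $h$. Let $z_{tb}$
and $p_{tb}$ count the switched counter and pointer arcs into $(t,b)$. The conditions for $h=1$ are
\[
\textstyle\sum_bp_{tb}\le1\ \mbox{ if $t$ starts a run},\qquad p_{tb}\le p_{t-1,b}\ \mbox{ otherwise},
\]
and those for $h=2$ are
\[
z_{1b}=0,\qquad z_{t+1,b}\le z_{tb}+p_{tb}\ \ (t<T),\qquad z_{Tb}+p_{Tb}\ge B .
\]
If these hold, then each run has switched pointers for at most one $b$, and $\sum_tp_{tb}\ge B$ for
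every $b\ge1$. The runs have total length $dB$, so this is a packing. Conversely, given a packing,
let $p_{tb}=1$ exactly when the run containing $t$ is in bin $b$, and let
$z_{tb}=\sum_{t'<t}p_{t'b}\le B$. This proves Claim 1.

\smallskip
Let $Q=d+2$ and $\epsilon=1/(4Q^3)$. For $v=(t,b)$, put $Y_v=4(b+1)Q^{1-t}$ and
$\bar Y_v=4(b+2)Q^{1-t}$. An item of grade $\alpha$ at $v$ has size $Y_v+\alpha Q^{-t}$. Each arc
is a vehicle. If arc $j$ goes from $v$ to $v'=(t,b')$ and has label $(\alpha,\alpha')$, its capacity
is $c_j=Y_v+Y_{v'}+(\alpha Q+\alpha')Q^{-t}$. Then
\begin{equation}\label{eq:gap}
c_j+Q^{-t}\le Y_v+\bar Y_{v'}\le\bar Y_v\le4Q^{3-t},
\end{equation}
and so $\epsilon c_j<Q^{-t}$. Let $D_1=D_2$ be the largest item size. Pair the items of equal size,
and create for each pair a position $k$ such that $D_1\lambda_k$ is that size. Let $\delta_j=1/c_j$.
The instance has polynomial encoding length. By Lemma~\ref{lem:konig}, its solutions correspond to
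the ways of giving two items to each vehicle.

\smallskip
{\em Claim 2: If a proper distribution exists then $Z^*\le1$, and if $Z^*\le1+\epsilon$ then a
proper distribution exists.}
The first part follows from the definition of $c_j$. For the second, take an allocation with loads
at most $(1+\epsilon)c_j$. Order the nodes by decreasing $Y_v$, and note that every node $z$ before
$v$ has $Y_z\ge\bar Y_v$. Suppose inductively that the items of all nodes before $z$ have gone to
the arc ends at those nodes, one to each. Consider an arc from $v$ to $v'$.
\begin{itemize}[itemsep=0pt]
\item If $v'$ precedes $z$, then the arc already has two items.
\item If $v$ precedes $z$ but $v'$ does not, then its second item is smaller than $\bar Y_{v'}$, by
(\ref{eq:gap}). This item can belong to $z$ only if $z=v'$.
\item If $v$ does not precede $z$, then its load is below $\bar Y_v\le2Y_v$. It can hold an item of
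$z$ only if $z=v$, and then only one.
\end{itemize}
Node $z$ has as many items as arc ends, so the induction continues. Thus every arc holds one item
from each of its ends. Its load is a multiple of $Q^{-t}$ below $c_j+Q^{-t}$, and so is at most
$c_j$. Since $Q\ge3$, this is the lexicographic condition, which proves Claim 2.

Hence a $(1+\epsilon)$-approximation, with $1/\epsilon=4(d+2)^3$, decides Unary Bin Packing.
\end{proof}

\subsection{Problem with Arbitrary $n$ and $m$}\label{sec:general}

The core of the scheme is a test. Given bounds $b_j>0$, it either shows that no solution has
$\ell_j\le b_j$ for all $j$, or finds a solution that nearly meets these bounds. After rounding the
data, we reduce the test to placing the large items subject to one inequality for each set of
vehicles (Section~\ref{sec:skel}). We represent the placements by paths in a graph of polynomial
size (Section~\ref{sec:graph}). We then search for a path that satisfies all the inequalities
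(Section~\ref{sec:dp}).

\subsubsection{Rounding the data}\label{sec:rounding}

Let $1/\theta\ge26$ be an integer, and let $\gamma=1+\theta$. Let $w$ be the least integer with
$\gamma^w\ge2/\theta^2$, and put
\[
W=2w,\qquad H=\gamma^W,\qquad K=\frac{2H}{\theta},\qquad
\Lambda=W+\frac{4K+2H}{\theta},\qquad \rho=\frac{\theta}{2\Lambda}.
\]
The numbers $W,H,K,\Lambda$ and $1/\rho$ are at most $\poly(1/\theta)$. Also put
$L=\lceil\log_\gamma(nm/\theta)\rceil$. We often use
\begin{equation}\label{eq:geom}
\sum_{h\le i}\gamma^h\le\frac{2\gamma^i}{\theta}\le\theta\gamma^{i+w}.
\end{equation}

Round each $D_s$ and each $\lambda_k$ down to a power of $\gamma$. Round each $b_j$ up to a power
$c_j$ of $\gamma$, called the {\em capacity} of vehicle $j$, and reindex so that
$c_1\ge\cdots\ge c_n$. Until Section~\ref{sec:alg}, types, items and loads refer to the rounded data.
On a longest segment, the first $k$ positions need $k$ vehicles of capacity at least
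$D_{\max}\lambda_k$. Hence the capacities can be met only if
\begin{equation}\label{eq:nec}
D_{\max}\lambda_k\le c_k\qquad\mbox{for }k=1,\ldots,n,
\end{equation}
which we now assume.

Type $a$ is {\em frequent} if $m_a\ge H$, and {\em rare} otherwise. We set aside the rare types of
length at most $\gamma^{-2W}D_{\max}$. By (\ref{eq:geom}), their segments have total length at most
$\theta D_{\max}$. Driving them in the sequence $1,\ldots,n$ adds at most $\theta c_j$ to the load of
vehicle $j$, by (\ref{eq:nec}). At most $2W$ rare types remain.

Multiply the lengths and capacities by the least power of $\gamma$ for which every item has a
nonnegative level and $c_j=\gamma^{t_j+W}$ with $t_j\ge L$ for all $j$. Let $I$ be the least integer
greater than all item levels and all $t_j$. Let $n_{aq}$ be the number of items of type $a$ and
level $q$. For every integer $i$, define
\[
M_i=\{j:t_j\ge i\}=\{1,\ldots,k_i\},\qquad V_i=M_i\setminus M_{i+1},\qquad N_i=k_{i-W}-k_i .
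\]
Thus $M_i$ consists of the vehicles for which an item of level $i$ is very small. There are $N_i$
other vehicles that can hold such an item.

\subsubsection{Skeletons}\label{sec:skel}

A {\em skeleton} places some of the items on vehicles. The items on vehicle $j$ must have levels
above $t_j$ and total size at most $c_j$, and at most $m_a$ of them may have type $a$. Consequently,
they have levels at most $t_j+W$, and there are fewer than $H$ of them. In particular, the bound
$m_a$ holds automatically for frequent types.

Think of an item of level $q$ as a stack of layers of thickness $\omega_0,\ldots,\omega_q$. For an
item of the skeleton on vehicle $j$, we charge the layers above $t_j$ to that vehicle. Let
$\sigma_j$ be the remaining capacity
\[
c_j-\sum(\gamma^q-\gamma^{t_j}),
\]
rounded up to a multiple of $\theta c_j$, where the sum is over the skeleton items on $j$ and $q$ is
the level of the item. Then $0\le\sigma_j\le c_j$. All other layers are treated as divisible. Let
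$y_{ai}$ count the items of type $a$ and level at least $i$, except those that the skeleton places
outside $M_i$. For integers $R\ge0$ and sets $S$ of vehicles, define
\[
\phi_i(R)=\omega_i\sum_a(y_{ai}-m_aR)^+,\qquad g(S)=\sum_{i=0}^I\phi_i(|M_i\setminus S|).
\]
The function $\phi_i$ is nonnegative, nonincreasing and convex. It measures the volume of layer $i$
for which $R$ vehicles do not have enough slots. The skeleton is {\em $\alpha$-good} if
\[
g(S)\le\sigma(S)+\alpha\,c(S)\qquad\mbox{for every set $S$ of vehicles.}
\]

\begin{lemma}\label{lem:nec}
If some allocation has $\ell_j\le c_j$ for all $j$, then there is a $0$-good skeleton.
\end{lemma}
\begin{proof}
Keep on each vehicle $j$ its items of level above $t_j$. Then $y_{ai}$ counts the items of type $a$
and level at least $i$ that the allocation puts on $M_i$. At least
$(y_{ai}-m_a|M_i\setminus S|)^+$ of them are on $S\cap M_i$. Multiply by $\omega_i$ and sum over $a$
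and $i$. An item of level $q$ on $j\in S$ receives total weight $\gamma^{\min\{q,t_j\}}$, and the
weights on $j$ sum to at most $\sigma_j$.
\end{proof}

The converse holds approximately. To prove it, we release the smaller items of the skeleton and let
each vehicle accept somewhat larger items as small ones.

\begin{lemma}\label{lem:suff}
Given a $3\theta$-good skeleton, an allocation with $\ell_j\le(1+8\theta)c_j$ for all $j$ can be
found in polynomial time.
\end{lemma}
\begin{proof}
A skeleton item on vehicle $j$ is {\em fixed} if its level exceeds $t_j+w$. All other items, in the
skeleton or not, are {\em free}. Vehicle $j$ has at most $\gamma^w$ fixed items; let $F_j$ be their
total size. We apply Lemma~\ref{lem:round} to the free items, with $\tau_j=t_j+w$. For type $a$, each
vehicle has $m_a$ slots, less one for each of its fixed items of that type.

Fix $S$. Let $z_{ai}$ count the free items of type $a$ and level at least $i$ that the skeleton
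places on $S\setminus M_i$. Put $f_{ai}=(y_{ai}-m_a|M_i\setminus S|)^++z_{ai}$. We claim that
\begin{equation}\label{eq:claim}
e_{aq}(S)\le f_{ai}\qquad\mbox{whenever }i\le q\le i+w .
\end{equation}
Divide the free items of type $a$ and level at least $q$ into three groups.
\begin{itemize}[itemsep=0pt]
\item The skeleton places at most $z_{ai}$ of them on $S\setminus M_i$.
\item It places some on vehicles outside $S\cup M_i$. Such a vehicle accepts level $q$, because the
item is free, and it has a slot for each such item.
\item The others are counted by $y_{ai}$. So are the fixed items of type $a$ on $M_i\setminus S$,
say $p$ in number. Hence this group has at most $y_{ai}-p$ items. The vehicles of $M_i\setminus S$
accept level $q$ and have $m_a|M_i\setminus S|-p$ slots.
\end{itemize}
Adding the three groups proves (\ref{eq:claim}). In particular $e_{aq}(S)\le f_{aq}$, so
$\max_{q\ge i}e_{aq}(S)\le f_{ai}+\sum_{q>i+w}f_{aq}$. For $q>w$, we have
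$\sum_{i<q-w}\omega_i=\gamma^{q-w-1}\le\theta\omega_q$. Therefore the left side of (\ref{eq:hall})
is at most
\[
(1+\theta)\sum_{a,i}\omega_if_{ai}=(1+\theta)\Big(g(S)+\sum_{a,i}\omega_iz_{ai}\Big).
\]
A free skeleton item of level $q$ on $j\in S$ contributes $\gamma^q-\gamma^{t_j}$ to the last sum,
which cancels its term in $\sigma_j$. The terms of the fixed items in $\sigma_j$ total at least
$F_j-\gamma^{w+t_j}\ge F_j-\theta c_j$. Allowing $\theta c_j$ for the rounding of $\sigma_j$ and
$3\theta c_j$ for goodness, we find that (\ref{eq:hall}) holds with
$r_j=(1+\theta)[(1+5\theta)c_j-F_j]$. By Lemma~\ref{lem:round} and (\ref{eq:geom}), we obtain
$\ell_j\le F_j+r_j+\theta c_j\le(1+8\theta)c_j$.
\end{proof}

\subsubsection{A graph of skeletons}\label{sec:graph}

For $q\ge i$, let $u_{aqi}$ count the items of type $a$ and level $q$ that a skeleton places outside
$M_i$. This number is zero for $q\ge i+W$, and $y_{ai}=\sum_{q\ge i}(n_{aq}-u_{aqi})$. There may be
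too many types to enumerate these numbers. However, all segments have the same positional savings,
and this lets us give priority to long segments. Call a skeleton {\em ordered} if, for all
$q\ge i$ and all frequent types $a,a'$ with $D_a\ge HD_{a'}$,
\begin{equation}\label{eq:order}
u_{a'qi}>0\quad\mbox{implies}\quad u_{aqi}=n_{aq}.
\end{equation}

\begin{lemma}\label{lem:order}
If there is a $0$-good skeleton, then there is an ordered $0$-good skeleton.
\end{lemma}
\begin{proof}
Choose a $0$-good skeleton that minimizes $\sum_{a,h}D_ay_{ah}$, and suppose that (\ref{eq:order})
fails. Then an item of type $a'$ and level $q$ is on a vehicle $j'$ with $t_{j'}<i$. Also, an item
of type $a$ and level $q$ is either unplaced or on a vehicle $j$ with $t_j\ge i$. Put $t=q$ in the
first case and $t=t_j$ in the second. Exchange the two items. Both types are frequent, so the result
is a skeleton, and it has the same $\sigma$. For $t_{j'}<h\le t$, a range that contains $i$, the
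number $y_{ah}$ falls by one and $y_{a'h}$ rises by one. No other $y$ changes.

Suppose that the term of type $a'$ in $\phi_h(R)$ increases. Then type $a'$ has more than $m_{a'}R$
items of level at least $h$, so $D_{a'}\lambda_{R+1}\ge\gamma^h$. Hence
$D_a\lambda_{R+1}\ge\gamma^{h+W}$, and at least $m_a(R+1)$ items of type $a$ fit on no vehicle
outside $M_h$. Thus $y_{ah}\ge m_a(R+1)$ after the exchange, and the term of type $a$ decreases by
the same amount. No $\phi_h(R)$ increases, so the new skeleton is $0$-good. This contradicts
minimality.
\end{proof}

We define a graph with levels $0,\ldots,I$. A {\em node} of level $i$ is an integer vector
$(u_{aqi})$, indexed by the types $a$ and by $i\le q<i+W$, which satisfies (\ref{eq:order}) and
\[
0\le u_{aqi}\le n_{aq},\qquad \sum_{a,q}u_{aqi}\le HN_i .
\]
Entries with $q\ge i+W$ are read as zero. A node determines $\phi_i$. Levels $0$ and $I$ contain only
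the zero vector.

Given nodes of levels $i-1$ and $i$, consider the ways of placing exactly
$u_{aqi}-u_{aq,i-1}\ge0$ items of each type $a$ and each level $q\ge i$ on $V_{i-1}$, following the
rules for a skeleton. For each multiset $\{\sigma_j:j\in V_{i-1}\}$ that arises, we create one
{\em arc} and store one such placement with it.

The placements on a path from level $0$ to level $I$ form a skeleton whose numbers $u_{aqi}$ are the
nodes of the path. Conversely, every ordered skeleton gives a path with the same functions $\phi_i$,
and with the same $\sigma_j$ up to a permutation within each $V_i$. Such a permutation does not
affect goodness.

\begin{lemma}\label{lem:graph}
Each level has at most $(nm)^{\poly(1/\theta)}$ nodes and incoming arcs. The nodes of level $i$ can
be divided into $2^{\poly(1/\theta)}$ {\em cells} so that, within a cell, the functions $\phi_i$
differ by at most $\rho\gamma^iN_i$ at every argument. The nodes, arcs and cells of a level can be
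computed with $(nm)^{\poly(1/\theta)}$ arithmetic operations.
\end{lemma}
\begin{proof}
List the frequent types by decreasing length. Given a node and $q$, let $p$ be maximal such that the
first $p$ types have $u_{aqi}=n_{aq}$. The lengths are distinct powers of $\gamma$, so
(\ref{eq:order}) shows that all frequent types after the first $p+W$ have $u_{aqi}=0$. Thus the
entries for this $q$ are determined by $p$ and at most $3W$ further numbers, including those of the
rare types. This bounds the number of nodes.

On $V_{i-1}$, each $\sigma_j$ has at most $1/\theta+1$ possible values. The arcs between two nodes
are found by a dynamic program over the vehicles of $V_{i-1}$. It records how often each value of
$\sigma_j$ has occurred. It also records the number of items used at each level, separately for each
rare type and jointly for all frequent types. Merging the frequent types is valid because their
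bounds $m_a$ cannot be violated. There are $\poly(1/\theta)$ counters, each at most $nm$.

If $N_i=0$, there is one node and one cell. Otherwise, put $\Delta=\rho N_i/(W(3W+1))$. For a given
$q$, let $P_p$ be the number of items of level $q$ in the first $p$ frequent types. Two nodes belong
to the same cell if, for every $q$, they agree on $\lfloor P_p/\Delta\rfloor$ and on all
$\lfloor u_{aqi}/\Delta\rfloor$. These integers are at most $HN_i/\Delta=\poly(1/\theta)$. Let $p^*$
be maximal with $P_{p^*}\le HN_i$, so that $p\le p^*$ for every node. Then $u_{aqi}\ge\Delta$ is
possible only for rare types, for the frequent types numbered $p^*+1,\ldots,p^*+W$, and for those
among the first $p^*$ with $n_{aq}\ge\Delta$. This is a fixed list of at most $3W+HN_i/\Delta$ types,
which bounds the number of cells.

Finally, take two nodes in one cell and fix $q$. Let their values of $p$ be $p'\le p''$. On the types
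numbered $p'+1,\ldots,p''$, their entries differ in total by at most $P_{p''}-P_{p'}<\Delta$. At most
$3W$ other entries differ, each by less than $\Delta$. Summing over $q$, the nodes have
$\ell_1$-distance at most $\rho N_i$. Since $\omega_i\le\gamma^i$, the bound on $\phi_i$ follows.
\end{proof}

\subsubsection{Finding a good path}\label{sec:dp}

Put $\bar\sigma_j=\sigma_j+3\theta c_j\le2c_j$. Along a path, define $\Phi_0=\phi_0$ and, for integers
$R\ge0$,
\begin{equation}\label{eq:Phi}
\Phi_i(R)=\phi_i(R)+\max_{X\subseteq V_{i-1}}
\big\{\Phi_{i-1}(R+|V_{i-1}\setminus X|)-\bar\sigma(X)\big\}.
\end{equation}
Here $X$ stands for $S\cap V_{i-1}$, and $R$ stands for $|M_i\setminus S|$. Since $M_I=\emptyset$,
unrolling the recursion gives $\Phi_I(0)=\max_S\{g(S)-\bar\sigma(S)\}$. Thus the skeleton of the path
is $3\theta$-good if and only if $\Phi_I(0)\le0$. By induction, $\Phi_i$ is convex and
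$0\le\Phi_i\le nm\gamma^i$.

There are too many functions $\Phi_i$ to store, so we replace them by upper estimates $\Psi_i$. For a
{\em rank} $R\in\{0,\ldots,k_i\}$, define
\[
\kappa_i(R)=c_{R+1}+\cdots+c_{k_i},\qquad \zeta_i(R)=\gamma^i(N_i+k_i-R),\qquad
E_i(R)=\min\{\kappa_i(R),K\zeta_i(R)\}.
\]
All three functions are nonincreasing. The next lemma shows that we can afford an error of
$\rho E_i(R)$ at every level, however many levels there are.

\begin{lemma}\label{lem:error}
For every set $S$ of vehicles, $\sum_{i=0}^IE_i(|M_i\setminus S|)\le\Lambda\,c(S)$.
\end{lemma}
\begin{proof}
Write $s_i=|S\cap M_i|$, and omit the argument $|M_i\setminus S|=k_i-s_i$. Then $\kappa_i$ is the
least total capacity of $s_i$ vehicles of $M_i$, and $\zeta_i=\gamma^i(N_i+s_i)$. By (\ref{eq:geom}),
\begin{equation}\label{eq:sum}
\sum_i\gamma^is_{i-W}\le\sum_{j\in S}\ \sum_{i\le t_j+W}\gamma^i\le\frac2\theta\,c(S).
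\end{equation}
Call level $i$ {\em crowded} if $N_i\ge s_{i-W}$. Any other level has $E_i\le2K\gamma^is_{i-W}$, so
the other levels contribute at most $(4K/\theta)c(S)$.

Divide the crowded levels into residue classes modulo $W$. Let $i<i'$ be consecutive crowded levels
in one class, so that $i\le i'-W$. In $S\cap M_i$, replace the $s_{i'-W}$ members that lie in
$M_{i'-W}$ by equally many vehicles of $M_{i'-W}\setminus M_{i'}$. This is possible because $i'$ is
crowded. Each replacement has capacity at most $H\gamma^{i'}$, and therefore
\[
E_i\le\kappa_i\le c\big(S\cap(M_i\setminus M_{i'})\big)+H\gamma^{i'}s_{i'-W}.
\]
The last crowded level $i$ of a class has $E_i\le c(S\cap M_i)$. The subsets of $S$ that appear
within one class are disjoint. By (\ref{eq:sum}), the crowded levels contribute at most
$(W+2H/\theta)c(S)$.
\end{proof}

At level $i$, a rank $R$ is {\em remote} if $R<k_{i+L}$. A rank that is not remote is {\em near} if
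$\kappa_i(R)\le K\zeta_i(R)$, and {\em far} otherwise. The rank $k_i$ is near. For $R<k_i$, the ratio
\[
\frac{\kappa_i(R)}{\zeta_i(R)}=\frac{\kappa_i(R)}{k_i-R}\cdot\frac{k_i-R}{\gamma^i(N_i+k_i-R)}
\]
is a product of two nonincreasing factors. Hence every rank larger than a near rank is near. For a
near rank $R<k_i$, let $\xi_i(R)$ be $\kappa_i(R)$ rounded down to a power of $1+\rho$. The near ranks
with the same value of $\xi_i$ form a {\em block}. None of these notions depends on the path.

At level $0$, all ranks below $k_0=n$ are remote, and we put $\Psi_0=\theta\kappa_0$. Given
$\Psi_{i-1}$ and an arc into level $i$, compute
\begin{equation}\label{eq:G}
G_i(R)=\phi_i(R)+\max_{X\subseteq V_{i-1}}
\big\{\Psi_{i-1}(R+|V_{i-1}\setminus X|)-\bar\sigma(X)\big\},\qquad 0\le R\le k_i .
\end{equation}
For each size of $X$, the best choice is found by sorting. The path is {\em discarded} if
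$G_i(R)>2\kappa_i(R)$ for some $R$. Otherwise, let $\hat\phi_i$ be the pointwise maximum of the
functions $\phi_i$ over the cell of the new node. Let $\hat\sigma_i$ be $\bar\sigma(V_{i-1})$ rounded
down to a multiple of $\rho\gamma^iN_i$, with $\hat\sigma_i=0$ if $N_i=0$. Define $\Psi_i$ by three
rules.

\medskip
\noindent{\bf Rule 1:} If $R$ is remote or $R=k_i$, then $\Psi_i(R)=\theta\kappa_i(R)$.

\smallskip
\noindent{\bf Rule 2:} If $R$ is far, then
$\Psi_i(R)=\hat\phi_i(R)+\max\{\Psi_{i-1}(R)-\hat\sigma_i,\ \theta\kappa_i(R)\}$.

\smallskip
\noindent{\bf Rule 3:} If $R<k_i$ is near, then $\Psi_i(R)$ is the maximum of $G_i$ over the block of
$R$, rounded up to a multiple of $\rho\xi_i(R)$.
\medskip

All values of $G_i$ and $\Psi_i$ are nonnegative. We show that these rules accept only good paths,
that they accept every $0$-good path, and that they produce few different functions.

\begin{lemma}\label{lem:sound}
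If a path reaches level $i$ without being discarded, then $\Phi_i(R)\le\Psi_i(R)$ for
$0\le R\le k_i$. If it reaches level $I$, then its skeleton is $3\theta$-good.
\end{lemma}
\begin{proof}
For a remote rank,
$\Phi_i(R)\le nm\gamma^i\le\theta\gamma^{i+L}\le\theta c_{R+1}\le\Psi_i(R)$. Together with
$\phi_0(n)=0$, this settles level $0$. For $i\ge1$, induction gives $\Phi_i\le G_i$. This settles the
near ranks, including $k_i$, where $\Phi_i(k_i)\le G_i(k_i)\le2\kappa_i(k_i)=0$.

Let $R$ be far, and let $X$ attain the maximum in (\ref{eq:Phi}). If $X=V_{i-1}$, then
$\Phi_i(R)\le\hat\phi_i(R)+\Psi_{i-1}(R)-\hat\sigma_i$. Otherwise, put $z=R+|V_{i-1}\setminus X|$ and
$r=k_i-R$. Adding a vehicle to $X$ does not improve the maximum, so
$\Phi_{i-1}(z-1)-\Phi_{i-1}(z)\le2H\gamma^i$. By convexity,
\[
\Phi_{i-1}(z)-\bar\sigma(X)\le\Phi_{i-1}(z+r)-\bar\sigma(X)+2H\gamma^ir
\le\Phi_i(k_i)+2H\zeta_i(R)\le\theta\kappa_i(R).
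\]
The last step uses $\Phi_i(k_i)\le0$ and $K\zeta_i(R)<\kappa_i(R)$. In both cases,
$\Phi_i(R)\le\Psi_i(R)$. Finally, $k_I=0$, so $\Phi_I(0)\le\Psi_I(0)=0$.
\end{proof}

\begin{lemma}\label{lem:complete}
A path whose skeleton is $0$-good is never discarded.
\end{lemma}
\begin{proof}
Suppose that the path has reached level $i-1$, and fix a rank $R\le k_i$. We trace the value
$G_i(R)$ backwards and build a set $S$ whose inequality bounds it. Start with
$S=S^0=\{R+1,\ldots,k_i\}$. To {\em expand} a value $G_h(R')$, we take a maximizer $X$ in
(\ref{eq:G}), add $X$ to $S$, and move to level $h-1$ with rank $R_{h-1}=R'+|V_{h-1}\setminus X|$.
First expand $G_i(R)$. On arrival at any level $h$, we will have $S\subseteq M_h$ and
$|M_h\setminus S|\le R_h$. There are three cases, according to the rule that defines $\Psi_h(R_h)$.

\smallskip
\noindent Case 1: Rule 1 applies, or $h=0$. Then $\Psi_h(R_h)=\theta\kappa_h(R_h)$, and we stop.

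\smallskip
\noindent Case 2: Rule 2 applies. The errors in $\hat\phi_h$ and $\hat\sigma_h$ total at most
$2\rho\gamma^hN_h\le\rho K\zeta_h(R_h)=\rho E_h(R_h)$. Hence
\[
\Psi_h(R_h)\le\phi_h(R_h)+\rho E_h(R_h)
+\max\{\Psi_{h-1}(R_h)-\bar\sigma(V_{h-1}),\ \theta\kappa_h(R_h)\}.
\]
If the second term attains the maximum, we stop. Otherwise we add $X=V_{h-1}$ to $S$ and move to
level $h-1$ with $R_{h-1}=R_h$.

\smallskip
\noindent Case 3: Rule 3 applies. Then $E_h(R_h)=\kappa_h(R_h)$, and
$\Psi_h(R_h)\le G_h(R')+\rho E_h(R_h)$ for some $R'$ in the block of $R_h$. If
$|M_h\setminus S|>R'$, we add to $S$ all members of $M_h\setminus S$ except the first $R'$. The $p$th
member has capacity at most $c_p$, so the added capacity is at most
\[
c_{R'+1}+\cdots+c_{R_h}=\kappa_h(R')-\kappa_h(R_h)\le\rho E_h(R_h).
\]
Now $|M_h\setminus S|\le R'$, and we expand $G_h(R')$.

\smallskip
The final set $S$ is the disjoint union of $S^0$, the union $S^1$ of the sets $X$, and the set $S^2$
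of the other vehicles added in Case 3. Since $S$ only grows, each of $\phi_h$, $E_h$ and $\kappa_h$
was evaluated at ranks that are at least the final value of $|M_h\setminus S|$. These functions are
nonincreasing. Hence the terms $\phi_h$ sum to at most $g(S)\le\sigma(S)$, and the term at which we
stop is at most $\theta c(S)$. By Lemma~\ref{lem:error}, the errors $\rho E_h(R_h)$ sum to at most
$\rho\Lambda c(S)=\theta c(S)/2$, and likewise $c(S^2)\le\theta c(S)/2$. Therefore
\begin{align*}
G_i(R)&\le\sigma(S)-\bar\sigma(S^1)+\tfrac32\theta c(S)\\
&\le c(S^0)+c(S^2)-3\theta c(S^1)+\tfrac32\theta c(S)\\
&=(1+3\theta)\big(c(S^0)+c(S^2)\big)-\tfrac32\theta c(S)\ \le\ 2c(S^0)=2\kappa_i(R).
\end{align*}
Thus the path is not discarded at level $i$.
\end{proof}

\begin{lemma}\label{lem:count}
For each $i$, the paths that are not discarded produce at most $(nm)^{\poly(1/\theta)}$ different
functions $\Psi_i$.
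\end{lemma}
\begin{proof}
The {\em label} of an arc into level $h$ consists of $\hat\sigma_h$ and the cell of its head. Since
$|V_{h-1}|\le N_h$, the number $\hat\sigma_h$ takes at most $2H/\rho+1$ values. By
Lemma~\ref{lem:graph}, each level has $2^{\poly(1/\theta)}$ labels.

For $R<k_i$, let $h(R)$ be the largest level $h\le i$ at which $R$ is not far. The rank $R$ is remote
at level $\max\{0,i-L\}$, so $h(R)$ exists and $h(R)\ge i-L$. By Rule 2, $\Psi_i(R)$ is determined by
$\Psi_{h(R)}(R)$ and the labels of the last $\min\{i,L\}$ arcs. If $R$ is remote at level $h(R)$, then
$\Psi_{h(R)}(R)$ is the same for all paths. Otherwise $R$ is near at that level, and we say that $R$
{\em uses} the block containing it there. On that block, $\Psi_{h(R)}$ is constant. Since the path was
not discarded, this constant is one of $O(1/\rho)$ multiples of $\rho\xi_{h(R)}(R)$.

It remains to count the blocks used, which do not depend on the path. Suppose that $R<R'<k_i$ both
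use blocks. Then $R'$ is near at level $h(R)$, so $h(R)\le h(R')$. This implies
$\kappa_{h(R)}(R)\ge\kappa_{h(R')}(R')$. Thus, as $R$ increases, the level of its block never
decreases and the value $\xi$ of its block never increases. The level lies between $i-L$ and $i$, and
\[
\gamma^i\le c_{R+1}\le\kappa_{h(R)}(R)\le K\zeta_{h(R)}(R)\le Kn\gamma^i .
\]
Hence at most $L+\log_{1+\rho}(Kn)+2$ blocks are used. The labels and the values on these blocks
describe $\Psi_i$ with $\poly(1/\theta)\log(nm)$ bits.
\end{proof}

\subsubsection{The approximation scheme}\label{sec:alg}

We now assemble the scheme, for $0<\epsilon\le1$. Steps 0 and 4 use the original data.

\medskip
\noindent{\bf Algorithm Layers$_\epsilon$}

\noindent{\bf Step 0:} Set $\theta=1/\lceil26/\epsilon\rceil$ and
$Z=\delta_{\min}\lambda_n\sum_sD_s$.

\noindent{\bf Step 1:} Set $b_j=\min\{A_j,Z\}/\delta_j$ for all $j$, and round as in
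Section~\ref{sec:rounding}. If (\ref{eq:nec}) fails, go to Step 4. Otherwise, set aside the short rare
types and build the graph of Section~\ref{sec:graph}.

\noindent{\bf Step 2:} A state of level $i$ consists of a node and a function $\Psi_i$. Start from the
single state of level $0$. For $i=1,\ldots,I$, extend every state of level $i-1$ along every arc
leaving its node. Drop the discarded extensions, apply Rules 1--3 to the others, and keep one path
for each resulting state.

\noindent{\bf Step 3:} If a path reaches level $I$, convert its skeleton into a solution by
Lemmas~\ref{lem:suff} and~\ref{lem:konig}. On the segments set aside, sequence the vehicles by
nonincreasing capacity. Return this solution and stop.

\noindent{\bf Step 4:} If $Z\ge\delta_{\max}\lambda_1\sum_sD_s$, report that the instance is
infeasible and stop. Otherwise, replace $Z$ by $\gamma Z$ and go to Step 1.

\begin{theorem}\label{thm:main}
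For every instance of problem $n,m\mid\,\mid MU$, Algorithm Layers$_\epsilon$ either correctly reports
infeasibility or returns a solution with
\[
U_j\le(1+\epsilon)\min\{A_j,Z^*\}\qquad\mbox{for }j=1,\ldots,n.
\]
It runs in $(nm)^{\poly(1/\epsilon)}\inp^{O(1)}$ time. In particular, it is a PTAS for problem
$n,m\mid S_{j1}C_j\ge\bar L\mid MU$.
\end{theorem}
\begin{proof}
Suppose that $Z\ge Z^*$. Then an optimal solution has $\ell_j\le b_j$, so its rounded loads are at
most $c_j$, and (\ref{eq:nec}) holds. Setting segments aside only reduces the loads. By
Lemmas~\ref{lem:nec} and~\ref{lem:order}, the graph has a path with a $0$-good skeleton. By
Lemma~\ref{lem:complete}, this path is never discarded. The extensions of a path depend only on its
state, so Step 2 reaches level $I$.

If the instance is feasible, then $Z^*$ lies between the bounds in Steps 0 and 4. The algorithm
therefore returns a solution at some $Z\le\gamma Z^*$. It follows that a report of infeasibility is
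correct.

Consider any returned solution. By Lemmas~\ref{lem:sound} and~\ref{lem:suff}, its rounded loads are at
most $(1+9\theta)c_j$, including the segments set aside. Undoing the rounding of $D_s$, $\lambda_k$
and $b_j$ costs a factor of at most $\gamma^3$. Hence
\[
U_j\le\gamma^3(1+9\theta)\min\{A_j,Z\}\le\gamma^4(1+9\theta)\min\{A_j,Z^*\},
\]
and $\gamma^4(1+9\theta)\le e^{13\theta}\le1+26\theta\le1+\epsilon$.

The number of values of $Z$ and the number of levels are polynomial in $\inp$ and $1/\theta$. So are
the encoding lengths of all numbers, since each value of $\Psi_i$ is obtained from a value of Rule 1
or Rule 3 by at most $L$ applications of Rule 2. Lemmas~\ref{lem:graph} and~\ref{lem:count} bound the
numbers of states and extensions at each level by $(nm)^{\poly(1/\theta)}$. Each extension takes
polynomial time, and so does Step 3.
\end{proof}

\section{Extensions}\label{sec:ext}

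\subsection{Strict battery limits}

An operator may be unwilling to exceed a battery limit by any amount. Applying
Theorem~\ref{thm:main} with the limits $A_j/(1+\epsilon)$ gives the following guarantee.

\begin{corollary}
Suppose that some solution has $U_j\le A_j/(1+\epsilon)$ for all $j$, and let $Z'$ be the least
maximum usage among such solutions. Then a feasible solution with maximum usage at most
$(1+\epsilon)Z'$ can be found in the time stated in Theorem~\ref{thm:main}.
\end{corollary}

When the usage rates are identical, all solutions have the same total usage. In that case, the
solution found is also optimal for the total usage problem $n,m\mid\delta_j=\delta\mid TU$ of Chen
and Hall (2026a).

\subsection{Savings that depend on the road}

Positional savings may differ between, say, highways and urban roads. Suppose that each segment
belongs to one of $J$ road classes, and that each class has its own vector
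$(\eta_1,\ldots,\eta_n)$.

\begin{proposition}\label{prop:roads}
With $J$ road classes, the guarantee of Theorem~\ref{thm:main} can be achieved in
$(nm)^{\poly(J/\epsilon)}\inp^{O(1)}$ time.
\end{proposition}
\begin{proof}
Take $\theta=1/\lceil26J/\epsilon\rceil$, so that $J\le1/\theta$. Let a type consist of the segments
with the same class and the same rounded length. In Steps 0 and 4, use the least and the greatest
$\lambda_k$ over all classes. Test (\ref{eq:nec}) and set aside short rare types separately in each
class, relative to its longest segment. This adds at most $J\theta c_j$ to the load of vehicle $j$.
Impose (\ref{eq:order}) only on pairs of types in the same class, for which the proof of
Lemma~\ref{lem:order} is unchanged. In Lemma~\ref{lem:graph}, list the frequent types of each class
separately and replace $\Delta$ by $\Delta/J$. No other step uses the form of the item sizes. The
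final factor is $\gamma^4(1+(8+J)\theta)\le e^{13J\theta}\le1+\epsilon$.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The maximum energy usage of a heterogeneous platoon can be approximated to any fixed accuracy in
polynomial time. Battery limits can be met to the same accuracy. Without battery limits, identical
vehicles admit an EPTAS, whereas heterogeneous vehicles admit a PTAS and, unless
$\mathrm{FPT}=\mathrm{W}[1]$, no EPTAS.

These results concern worst-case guarantees. The exponent of our scheme is large, and the heuristics
of Chen and Hall (2026a) remain the practical choice for small platoons of similar vehicles. Also,
the instances in Proposition~\ref{prop:hard} have usage rates that range over many orders of
magnitude.

We leave three questions open. The first is the exact power of $1/\epsilon$ needed in the exponent.
The second is whether a PTAS exists when every segment has its own savings, a case in which
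Lemma~\ref{lem:order} gives no restriction. The third is whether a guarantee like that of
Theorem~\ref{thm:main} holds for total energy usage with heterogeneous usage rates and battery
limits.

\section*{References}

\begin{hangref}

\item Buchem, M., N. Megow, M. Uetz, L. Winschermann. 2026. Approximating fair repetitive scheduling
on heterogeneous machines. arXiv:2612.22435.

\item Chen, Z.-L., N.G. Hall. 2026a. Vehicle platooning. arXiv:2608.09864.

\item Chen, Z.-L., N.G. Hall. 2026b. Class symmetry in multidimensional matching: Complexity and
approximability. arXiv:2612.24779.

\item Das, S., A. Wiese. 2017. On minimizing the makespan when some jobs cannot be assigned on the
same machine. {\em 25th Annual European Symposium on Algorithms (ESA)}.

\item Federgruen, A., H. Groenevelt. 1986. Preemptive scheduling of uniform machines by ordinary
network flow techniques. {\em Management Science} {\bf 32}(3) 341--349.

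\item Grage, K., K. Jansen, K.-M. Klein. 2019. An EPTAS for machine scheduling with bag-constraints.
{\em 31st ACM Symposium on Parallelism in Algorithms and Architectures (SPAA)}. arXiv:1810.07510.

\item Haus, U.-U. 2015. Bounding stochastic dependence, joint mixability of matrices, and
multidimensional bottleneck assignment problems. {\em Operations Research Letters} {\bf 43}(1) 74--79.

\item Hochbaum, D.S., D.B. Shmoys. 1988. A polynomial approximation scheme for scheduling on uniform
processors: Using the dual approximation approach. {\em SIAM Journal on Computing} {\bf 17}(3)
539--551.

\item Jansen, K. 2010. An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation
with a constant number of integral variables. {\em SIAM Journal on Discrete Mathematics} {\bf 24}(2)
457--485.

\item Jansen, K., S. Kratsch, D. Marx, I. Schlotter. 2013. Bin packing with fixed number of bins
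revisited. {\em Journal of Computer and System Sciences} {\bf 79}(1) 39--49.

\item K\"onig, D. 1916. \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre.
{\em Mathematische Annalen} {\bf 77} 453--465.

\item Lenstra, J.K., D.B. Shmoys, \'E. Tardos. 1990. Approximation algorithms for scheduling
unrelated parallel machines. {\em Mathematical Programming} {\bf 46} 259--271.

\item Martel, C. 1985. Preemptive scheduling to minimize maximum completion time on uniform
processors with memory constraints. {\em Operations Research} {\bf 33}(6) 1360--1380.

\end{hangref}

\end{document}
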